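\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\nm}[1]{\left\|#1\right\|}

\begin{document}

\title{EXACT CONDITIONS FOR SIMULTANEOUS EXPONENTIAL SPACECRAFT ATTITUDE TRACKING AND REACTION WHEEL HEALTH ESTIMATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spacecraft with degraded reaction wheels must keep pointing and find out which wheels are affected. Concurrent learning does both exponentially fast if the closed-loop data satisfy a finite excitation assumption. We replace that assumption with a necessary and sufficient condition. The setting is a rigid spacecraft with known inertia and initial angular momentum, unsaturated wheels of constant health, a known strict lower bound on the remaining control authority, and a reference with bounded, continuous rate and acceleration. The working wheels split into at most three groups according to the linear dependence of their axes. Without tachometers, a deterministic causal controller can make the joint tracking and estimation error globally exponentially stable, for all health values near the true ones, if and only if the reference demands torque from each group at some time. The case with tachometers is also settled. One design attains this at any prescribed rate. Even when the condition fails, it tracks exponentially and detects every failed wheel in the absence of disturbances. Under bounded disturbances with bounded accumulated momentum, its residual estimation error is optimal, up to a constant factor, among controllers that preserve zero error with bounded commands and impulses.
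\end{abstract}

\section{Introduction}

Most spacecraft that need fine pointing rely on Reaction Wheels (RW), and most carry more than three so that a mission can outlive a wheel. This redundancy also makes faults harder to see. The body responds only to the sum of the wheel torques, so different health values can produce the same motion.

Robust fault-tolerant controllers, such as the one in Reference~\cite{Cai}, track the desired attitude without identifying the fault. Concurrent Learning \cite{Chowdhary} and Integral Concurrent Learning (ICL) \cite{Parikh} also recover the uncertain parameters, provided that recorded data meet a Finite Excitation (FE) condition. The closest earlier work is that of Riano-Rios, Nehma and Tiwari \cite{Source}, who applied ICL to RW health. Their main theorem assumes FE and no disturbances, and bounds the vector $\eta$ of tracking and estimation errors as
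\begin{equation}\label{eq:GES}
\nm{\eta(t)}\le C_0\exp(-\lambda_0t)\nm{\eta(0)},\qquad t\ge0 .
\end{equation}
Both constants depend on the excitation that the closed loop happens to produce, and robustness to disturbances is left as future work. That controller was later tested with hardware in the loop \cite{Sakal}. More recently, Reference~\cite{Ali} identified the complete allocation map of a multirotor, with local exponential convergence once the recorded inputs have full rank. These results assume the excitation. They do not say for which wheel arrays, faults and references Eq.~\ref{eq:GES} can be achieved.

Excitation can also be injected. Signals in the null space of the actuator matrix have been used to identify aircraft effectors \cite{Buffington} and spacecraft actuator alignments \cite{Leve}. Probing amplitudes have been tied to measured errors \cite{Adetola,Cao} and to the estimator covariance \cite{Oveissi}, and Reference~\cite{Partial} studies learning from a partially exciting regressor. However, Eq.~\ref{eq:GES} restricts probing, because a spacecraft that starts on its reference with a correct estimate must never leave that reference.

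This paper determines what can be learned under that restriction. We assume constant health, no saturation, known inertia and initial momentum, a known strict lower bound on the remaining authority, and a reference with bounded, continuous rate and acceleration. There are three main results.
\begin{enumerate}
\item With no excitation assumption, the proposed controller drives the tracking error and an explicit seminorm of the estimation error to zero at a prescribed exponential rate. Bounded disturbances with bounded accumulated momentum leave a proportional residual. The constants do not depend on the fault (Theorem~2).
\item Up to a constant factor, this seminorm cannot be improved by any deterministic causal controller that preserves zero error with bounded commands and impulses (Theorem~3).
\item Eq.~\ref{eq:GES} is achievable near a given health vector if and only if a geometric condition holds (Corollary~1). With four or more working wheels in general position, it is enough that the reference demands a nonzero torque at one instant.
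\end{enumerate}
A new controller is needed for this. On the six-wheel array of Reference~\cite{Source}, the controller of that paper can miss three complete failures under every reference (Proposition~1).

Besides the probing ideas above, the design uses feedback through the transposed configuration matrix \cite{Cai}, nonlinear damping \cite{KKK}, batch least squares inside a feedback loop \cite{Karafyllis}, and fading regularization \cite{Lai}. These tools are known. The contribution is the exact condition and the matching bounds.

The next section gives the dynamic model. The controller and its stability analysis follow. The last two sections apply the results to the arrays of Reference~\cite{Source} and conclude.

\section{Spacecraft Attitude Dynamics}

Let $R$ and $R_d$ be the rotation matrices from the inertial frame to the body and desired frames. They obey $\dot R=-\omega^\times R$ and $\dot R_d=-\omega_d^\times R_d$, where $a^\times b=a\times b$. Vector norms are Euclidean and matrix norms are induced. We write $[x]$ for the diagonal matrix built from a vector $x$, and $\mathbf 1_i$ for the $i$th coordinate vector.

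\subsection{Equations of Motion}

A spacecraft with $N\ge3$ wheels obeys
\begin{equation}\label{eq:dyn}
J\dot\omega=-\omega\times(J\omega+J_{RW}G\Omega)+G\Phi u+d,\qquad J_{RW}\dot\Omega=-\Phi u .
\end{equation}
Here $J=J^\top\succ0$ is the total inertia, $J_{RW}>0$ is the wheel inertia, and the columns $\hat s_i$ of $G\in\mathbb R^{3\times N}$ are the unit spin axes. The vectors $\Omega$, $u$ and $d$ are the wheel speeds, commanded torques and external torque. The health matrix is $\Phi=[\theta]$, with $\theta=(\phi_1,\dots,\phi_N)$. Wheel $i$ is \emph{working} if $\phi_i>0$ and \emph{failed} if $\phi_i=0$.

For $d=0$ the body equation is that of Reference~\cite{Source}, where the wheel equation is printed as $J_{RW}\dot\Omega=-u$. We include $\Phi$ in both equations, since otherwise an internal torque would change the total angular momentum. This also agrees with the way faults are induced in Reference~\cite{Sakal}, by scaling the motor command.

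The inertial angular momentum $H=R^\top(J\omega+J_{RW}G\Omega)$ satisfies $\dot H=R^\top d$. Define
\[
H_0=H(0),\qquad g=R(H-H_0),\qquad h=RH_0-J\omega,\qquad U(t)=\int_0^tu\,ds .
\]
Then $\dot g=d-\omega\times g$, and Eq.~\ref{eq:dyn} gives
\begin{equation}\label{eq:mom}
J\dot\omega=-\omega\times RH_0+G\Phi u+\dot g,\qquad h(0)-h(t)=G\Phi U(t)+g(t).
\end{equation}

\section{Control Design}

\subsection{Control Objective}

The controller must track $R_d$ and produce an estimate $\hat\theta$ of $\theta$, under the following assumptions.

\paragraph{Assumption 1.} The health is constant and, for a known $\mu>0$, belongs to
\[
\Theta=\{\vartheta\in[0,1]^N:\ W(\vartheta)\succeq\mu I_3\},\qquad W(\vartheta)=G[\vartheta]G^\top .
\]
This set is compact and convex. For small enough $\mu$, it contains any given health vector whose working axes span $\mathbb R^3$.

\paragraph{Assumption 2.} The attitude and $\omega$ are measured, and $J$, $G$, $J_{RW}$ and $H_0$ are known. The rate $\omega_d$ is continuously differentiable, and $\nm{\omega_d},\nm{\dot\omega_d}\le\bar\omega$ for a known $\bar\omega$. Each wheel $i$ in a set $\mathcal I\subseteq\{1,\dots,N\}$, possibly empty, has a tachometer that provides $J_{RW}(\Omega_i(0)-\Omega_i(t))+\nu_i(t)$.

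\paragraph{Assumption 3.} The torque $d$ and the noise $\nu$ are measurable functions of time. Along the motion, for a known $\bar D$,
\[
D:=\sup_{t}\max\{\nm{d(t)},\nm{H(t)-H_0},\nm{\nu(t)}\}\le\bar D .
\]

One reading of the wheel speeds determines $H_0$. Let $S$ be the matrix $G$ with the rows $\mathbf 1_i^\top$, $i\in\mathcal I$, appended. Let $y(t)$ be the vector $h(0)-h(t)$ with the tachometer signals appended. Then
\begin{equation}\label{eq:reg}
y=\mathcal Y\theta+(g,\nu),\qquad \mathcal Y(t)=S[U(t)] .
\end{equation}

Let $\sigma_e$ be the Modified Rodrigues Parameters of $\tilde R=RR_d^\top$, and let $\tilde\omega=\omega-\tilde R\omega_d$. The standard kinematics \cite{Schaub} are
\[
\dot\sigma_e=\tfrac14B\tilde\omega,\qquad B=(1-\nm{\sigma_e}^2)I_3+2\sigma_e^\times+2\sigma_e\sigma_e^\top,\qquad B^\top B=(1+\nm{\sigma_e}^2)^2I_3 .
\]
Fix the desired rate $\lambda>0$ and set $\alpha=4\lambda$. As in Reference~\cite{Source}, define
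\[
r=\dot\sigma_e+\alpha\sigma_e,\qquad e=(r,\sigma_e),\qquad\tilde\theta=\theta-\hat\theta,\qquad\eta=(e,\tilde\theta).
\]
Other values of $\alpha$ give equivalent norms. The momentum $H_0$ is arbitrary but fixed, and ``all initial conditions'' means all $e(0)\in\mathbb R^6$ and $\hat\theta(0)\in\Theta$.

Exact tracking with $d=0$ requires the stored momentum and wheel torque
\[
h^*=R_dH_0-J\omega_d,\qquad \tau^*=-\dot h^*=J\dot\omega_d+\omega_d\times R_dH_0 .
\]
Let $\mathcal L=\operatorname{span}\{\tau^*(t):t\ge0\}$. Commands that keep the spacecraft on its reference lie in $\mathcal Z_\theta=\{u:G[\theta]u\in\mathcal L\}$. We measure a health error $\delta\in\mathbb R^N$ by its largest effect under such commands:
\begin{equation}\label{eq:rho}
\rho_\theta(\delta)=\max\{\nm{S[\delta]u}:\ u\in\mathcal Z_\theta,\ \nm u\le1\},\qquad \mathcal K_\theta=\{\delta:\rho_\theta(\delta)=0\}.
\end{equation}
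The objective is to drive $e$ and the seminorm $\rho_\theta(\tilde\theta)$ to zero at rate $\lambda$.

The kernel $\mathcal K_\theta$ will be described in the following terms. A \emph{circuit} is a minimal set of working wheels with linearly dependent axes. The \emph{groups} are the classes of working wheels under the equivalence relation generated by sharing a circuit. They are the connected components of the matroid of the working axes \cite{Oxley}.

Let $\mathcal E_A$ be the span of the axes in a group $A$. Every linear dependence among working axes is a sum of dependences supported on circuits, because subtracting a suitable one shrinks its support. It therefore restricts to a dependence on each group, and so $\mathbb R^3=\bigoplus_A\mathcal E_A$. In particular, there are at most three groups. Let $\Pi_A$ be the projections of this direct sum.

A group $A$ is \emph{loaded} if $\Pi_A\tau^*(t)\ne0$ for some $t$. It is \emph{hidden} if it is not loaded and, in addition, it consists of one wheel or has no tachometer. We write $\theta_A$ for the vector that equals $\theta$ on $A$ and is zero elsewhere.

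\subsection{Control Development}

Choose $\Delta t>0$, and put $t_k=k\Delta t$ and $q=\exp(-\lambda\Delta t)$. The estimate is held at a value $\hat\theta_k\in\Theta$ during the frame $[t_k,t_{k+1})$.

\paragraph{Allocation.} Let $P$ be the orthogonal projector onto $\ker G$. For $\vartheta\in\Theta$, $\tau\in\mathbb R^3$ and $p\in\ker G$, define
\[
\Lambda_\vartheta(\tau,p)=p+G^\top W(\vartheta)^{-1}\left(\tau-G[\vartheta]p\right).
\]
Choose a basis $v_1,\dots,v_{N-3}$ of $\ker G$, with vectors as small as desired. The probe $p(t)$ takes the values $v_1,-v_1,v_2,-v_2,\dots$ on equal subintervals of the first frame, and is zero afterwards. If $N=3$, then $p\equiv0$.

\paragraph{Feedback.} The auxiliary torque has the form used in Reference~\cite{Source},
\[
u_d=\omega\times RH_0+J\tilde R\dot\omega_d-J\tilde\omega^\times\tilde R\omega_d-4JB^{-1}\left(\tfrac14\dot B\tilde\omega+\alpha\dot\sigma_e+\alpha r+\sigma_e\right).
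\]
With a gain $\kappa>0$, the command is
\begin{equation}\label{eq:u}
u=\Lambda_{\hat\theta_k}(u_d,p)-\kappa(1+\nm e)^2G^\top z,\qquad z=\tfrac14J^{-1}B^\top r .
\end{equation}

\paragraph{Tests.} Eq.~\ref{eq:u} is interrupted by short wheel tests whose length is proportional to the observed error. Choose a pulse height $\bar u>0$ and a pulse width $\varsigma>0$. Set $b_0=0$, $m_0=0\in\mathbb R^N$ and
\[
E_k=\max_{[t_k,t_{k+1}]}\nm e,\qquad a_0=\varepsilon\in[0,1],\qquad a_{k+1}=\min\{1,E_k\}.
\]
The proposed controller has $\varepsilon=0$. Positive values serve only for Corollary~2(c).

If $\nm{e(t_k)}\le1$ and $a_k>2b_k$, frame $k$ begins with a test. With $t_{k,i}=t_k+i\varsigma a_k$, apply $u=\bar u\mathbf 1_i$ on $[t_{k,i-1},t_{k,i})$ for $i=1,\dots,N$, and store
\[
b_{k+1}=a_k,\qquad (m_{k+1})_i=\frac{\hat s_i^\top\left(h(t_{k,i-1})-h(t_{k,i})\right)}{\bar u\varsigma}.
\]
Otherwise, keep $b_{k+1}=b_k$ and $m_{k+1}=m_k$. By Eq.~\ref{eq:mom},
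\begin{equation}\label{eq:test}
\nm{m_k-b_k\theta}\le 2\sqrt N\,D/(\bar u\varsigma).
\end{equation}

\paragraph{Adaptation.} Write $\nm f_k^2=\int_0^{t_k}\nm{f(s)}^2(1+s)^{-2}ds$. The estimate $\hat\theta_k$ is the unique minimizer over $\Theta$ of the strictly convex quadratic
\begin{equation}\label{eq:est}
Q_k(\vartheta)=q^{2k}\|\vartheta-\hat\theta_0\|^2+\nm{m_k-b_k\vartheta}^2+\nm{y-\mathcal Y\vartheta}_k^2 .
\end{equation}
The last term requires only the weighted running integrals of $\mathcal Y^\top\mathcal Y$ and $\mathcal Y^\top y$. The controller does not use the groups, the space $\mathcal L$, or future values of the reference.

\section{Stability Analysis}

After three algebraic lemmas, Theorem~1 bounds the tracking error in terms of the estimation error, Theorem~2 closes the loop, and Theorem~3 gives the converse.

The letter $c$ denotes positive constants that depend only on the design data
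\[
J,\ G,\ \mathcal I,\ \mu,\ \bar\omega,\ \bar D,\ \nm{H_0},\ \lambda,\ \Delta t,\ \bar u,\ v_1,\dots,v_{N-3}.
\]
Constants $C$ may also depend on $\kappa$ and $\varsigma$. Both may change from line to line. Neither depends on $\theta$, $\varepsilon$ or the initial conditions.

\paragraph{Lemma 1.} For $\theta\in\Theta$, $\mathcal K_\theta=\operatorname{span}\{\theta_A:A\text{ is hidden}\}$.

\paragraph{Proof.} Let $\delta\in\mathcal K_\theta$. If wheel $i$ has failed, then $\mathbf 1_i\in\mathcal Z_\theta$, so $\delta_i=0$. Next take a circuit with dependence $\sum x_i\hat s_i=0$. This dependence is unique up to scale, and all its coefficients are nonzero. The command with $u_i=x_i/\phi_i$ on the circuit and zero elsewhere lies in $\mathcal Z_\theta$, so $\sum(\delta_i/\phi_i)x_i\hat s_i=0$. Thus $\delta_i/\phi_i$ is constant on every circuit, and $\delta=\sum_Af_A\theta_A$ for some scalars $f_A$.

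For any $\delta$ of this form, $G[\delta]u=\sum_Af_A\Pi_AG\Phi u$. Since $G\Phi$ maps $\mathcal Z_\theta$ onto $\mathcal L$, this vanishes on $\mathcal Z_\theta$ exactly when $f_A=0$ for every loaded group.

It remains to examine the tachometer row $f_A\phi_iu_i$ of a wheel $i\in\mathcal I$ in an unloaded group $A$. If $A=\{i\}$, then $\phi_iu_i\hat s_i=\Pi_AG\Phi u=0$ on $\mathcal Z_\theta$, and the row imposes no condition. Otherwise $i$ belongs to a circuit, and the command above forces $f_A=0$. \hfill$\square$

\paragraph{Lemma 2.} For $\vartheta\in\Theta$, the map $\Lambda_\vartheta$ is the inverse of $u\mapsto(G[\vartheta]u,Pu)$. For all $u\in\mathbb R^N$ and $\theta,\vartheta\in\Theta$,
\begin{equation}\label{eq:alloc}
\nm u\le c\left(\nm{G[\vartheta]u}+\nm{Pu}\right),\qquad \rho_\vartheta(\theta-\vartheta)\le c\,\rho_\theta(\theta-\vartheta).
\end{equation}

\paragraph{Proof.} Substitution gives $G[\vartheta]\Lambda_\vartheta(\tau,p)=\tau$ and $P\Lambda_\vartheta(\tau,p)=p$. Since $\mathbb R^3\times\ker G$ has dimension $N$, the two maps are inverses. The first bound follows from $\nm{W(\vartheta)^{-1}}\le1/\mu$.

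Put $\delta=\theta-\vartheta$ and take $u\in\mathcal Z_\vartheta$ with $\nm u\le1$. The vector $u'=\Lambda_\theta(G[\vartheta]u,Pu)$ lies in $\mathcal Z_\theta$ and has norm at most $c$. Moreover, $P(u-u')=0$ and $G[\vartheta](u-u')=G[\delta]u'$, so $\nm{u-u'}\le c\rho_\theta(\delta)$. Because $|\delta_i|\le1$, we get $\nm{S[\delta]u}\le\nm{S[\delta]u'}+\nm S\nm{u-u'}\le c\rho_\theta(\delta)$. \hfill$\square$

\medskip
Since $\mathcal L$ is finite dimensional, there is a time $T=t_n$, with $n\ge1$, such that the values of $\tau^*$ on $[0,T]$ span $\mathcal L$. Define $F(t)=\int_0^t(\tau^*,p)\,ds\in\mathcal L\times\ker G$.

\paragraph{Lemma 3.} There is $\gamma>0$, depending only on $F$ and $T$, such that $\nm{XF}_n\ge\gamma\nm X$ for every linear map $X$ from $\mathcal L\times\ker G$ to a Euclidean space.

\paragraph{Proof.} If $\mathcal L\times\ker G=\{0\}$, take $\gamma=1$. Otherwise, suppose that a linear functional $\ell$ on this space annihilates $F$ on $[0,T]$. Then $\ell(\tau^*,p)=0$ between the jumps of $p$. Since $\tau^*$ is continuous, the jump from $v_j$ to $-v_j$ gives $\ell(0,v_j)=0$ for each $j$. Hence $\ell(\tau^*,0)=0$ on $[0,T]$, and $\ell=0$. The Gramian $\int_0^TFF^\top(1+s)^{-2}ds$ is therefore positive definite on $\mathcal L\times\ker G$. Let $\gamma^2$ be its smallest eigenvalue there. \hfill$\square$

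\medskip
Below we write $x_k=\nm{e(t_k)}$, $\rho_k=\rho_\theta(\tilde\theta_k)\le\nm S$ and $q_1=(q+q^2)/2<q$.

\paragraph{Theorem 1.} Under Assumptions 1--3, there are $\kappa_0,\varsigma_0>0$, depending only on the design data, such that the following holds for $\kappa\ge\kappa_0$ and $\varsigma\le\varsigma_0$. For all initial conditions, the solution exists for all $t\ge0$, only finitely many tests occur, and $e$, $u$ and $\Omega$ are bounded. Moreover,
\begin{align}
E_k&\le q_1^k(x_0+\varepsilon)+\sum_{j=0}^kq_1^{k-j}(\rho_j+D),\label{eq:E1}\\
E_k&\le q^kx_0+\tfrac12.\label{eq:E2}
\end{align}

\paragraph{Proof.} For any command, Eq.~\ref{eq:mom} and $\dot{\tilde R}=-\tilde\omega^\times\tilde R$ give
\begin{equation}\label{eq:err}
\dot\sigma_e=r-\alpha\sigma_e,\qquad\dot r=-\alpha r-\sigma_e+\tfrac14BJ^{-1}\left(G\Phi u-u_d+\dot g\right).
\end{equation}
The kinematics imply $\|\tilde R-I_3\|\le4\nm{\sigma_e}$, $\|B^{-1}\|\le1$ and $\|B^{-1}\dot B\|\le c\nm{\dot\sigma_e}\le c\nm e$. It follows that
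\begin{equation}\label{eq:lip}
\begin{gathered}
\nm{\omega-\omega_d}+\nm{h-h^*}\le c\nm e,\qquad \nm{\dot g}\le c(1+\nm e)D,\\
\nm{u_d-\tau^*}\le c(1+\nm e)\nm e .
\end{gathered}
\end{equation}

While Eq.~\ref{eq:u} is applied,
\[
G\Phi u-u_d=G[\tilde\theta_k]\Lambda_{\hat\theta_k}(\tau^*,p)+G[\tilde\theta_k]\Lambda_{\hat\theta_k}(u_d-\tau^*,0)-\kappa(1+\nm e)^2W(\theta)z .
\]
The vector $\Lambda_{\hat\theta_k}(\tau^*,p)$ lies in $\mathcal Z_{\hat\theta_k}$ and has norm at most $c$. By Lemma~2, the first term is thus bounded by $c\rho_k$. With $Z=(1+\nm e)\nm z$, completing the square gives
\begin{align*}
\frac12\frac{d}{dt}\nm e^2&\le-4\lambda\nm e^2-\kappa\mu Z^2+cZ\left(\nm e+\rho_k+D\right)\\
&\le-4\lambda\nm e^2+\frac c\kappa\left(\nm e^2+(\rho_k+D)^2\right).
\end{align*}

Put $\zeta=(q-q^2)/2\le1/8$, and fix $\chi>0$ so small that
\[
2\chi\le q_1\zeta,\qquad \frac{2\chi(\nm S+\bar D)}{q_1(1-q_1)}\le\frac14 .
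\]
For large $\kappa$, integration of the differential inequality yields
\[
\nm{e(t)}\le\exp(-3\lambda(t-s))\nm{e(s)}+\chi(\rho_k+D)
\]
for all $s\le t$ in the feedback part of frame $k$.

During a test, Eq.~\ref{eq:err} gives $\nm{\dot e}\le c$ as long as $\nm e\le2$. Take $\varsigma$ so small that $cN\varsigma\le\chi$ and $N\varsigma\le\Delta t/3$. A test starts with $\nm e\le1$, so it increases $\nm e$ by at most $\chi a_k<1$. It also leaves at least two thirds of the frame to the feedback. In every frame, therefore,
\[
x_{k+1}\le q^2x_k+\chi(a_k+\rho_k+D),\qquad a_{k+1}\le E_k\le x_k+\chi(a_k+\rho_k+D).
\]
Each frame has finitely many switching instants, and between them the vector field is smooth in the state. These bounds therefore give a unique solution for all time.

Let $V_k=x_k+\zeta a_k$. Since $q^2+\zeta=q_1$ and $2\chi\le q_1\zeta$,
\[
V_{k+1}\le q_1V_k+2\chi(\rho_k+D),\qquad E_k\le V_k+\chi(\rho_k+D).
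\]
Iterating,
\[
E_k\le q_1^k(x_0+\zeta\varepsilon)+\frac{2\chi}{q_1}\sum_{j=0}^kq_1^{k-j}(\rho_j+D),
\]
and the choice of $\chi$ gives Eqs.~\ref{eq:E1} and \ref{eq:E2}. Thus $e$ and $u$ are bounded.

The values $a_k$ of successive tests are positive, more than double each time, and never exceed one. Hence there are finitely many tests, and those before $t_k$ last at most $2N\varsigma b_k$ in total. Outside tests $Pu=p$, so
\begin{equation}\label{eq:null}
\Big\|PU(t)-\int_0^tp\,ds\Big\|\le Cb_k,\qquad 0\le t\le t_k .
\end{equation}
Finally, $G\Phi U$ is bounded by Eq.~\ref{eq:mom}. Lemma~2 then shows that $U$ is bounded, and so is $\Omega=\Omega(0)-\Phi U/J_{RW}$. \hfill$\square$

\medskip
From now on, $\kappa$ and $\varsigma$ are as in Theorem~1. The remaining difficulty is that a transient may spoil the data during the only maneuver that the reference ever makes. The next proof shows that any such loss is compensated by a test of comparable size.

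\paragraph{Theorem 2.} Under Assumptions 1--3 and with $\varepsilon=0$, for every $\theta\in\Theta$ and all initial conditions,
\begin{equation}\label{eq:main}
\nm{e(t)}+\rho_\theta(\tilde\theta(t))\le C_*\left(\exp(-\lambda t)\nm{\eta(0)}+D\right),\qquad t\ge0,
\end{equation}
where $C_*=C\left(\exp(\lambda T)+1/\gamma\right)$ does not depend on $\theta$ or on the initial conditions.

\paragraph{Proof.} Put $\xi_k=q^k\nm{\eta(0)}+D$. Steps 1 and 2 hold for every $\varepsilon\in[0,1]$.

\emph{Step 1: the estimator.} Since $\theta\in\Theta$, Eqs.~\ref{eq:reg} and \ref{eq:test} give $Q_k(\hat\theta_k)\le Q_k(\theta)\le C\xi_k^2$. Applying the triangle inequality to each term of Eq.~\ref{eq:est}, we obtain
\begin{equation}\label{eq:ls}
q^k\|\tilde\theta_k\|+b_k\|\tilde\theta_k\|+\|\mathcal Y\tilde\theta_k\|_k\le C\xi_k .
\end{equation}

\emph{Step 2: the tests.} For each $k\ge1$, we claim that
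\begin{equation}\label{eq:alt}
\xi_k\ge q/2\qquad\text{or}\qquad b_k\ge\tfrac12\max_{j<k}a_j .
\end{equation}
If $x_{k-1}>1$, Eq.~\ref{eq:E2} gives $q^{k-1}x_0>1/2$, and the first alternative holds. Otherwise fix $j<k$, and let $l\in\{j,\dots,k-1\}$ be the first index with $x_l\le1$. If $l>j$, then $x_{l-1}>1$ and $a_l=1$. In either case $a_l\ge a_j$. The test rule ensures $b_{l+1}\ge a_l/2$, and $b_k\ge b_{l+1}$. This proves the claim.

\emph{Step 3: the estimation error.} We show that $\rho_k\le C(q^{-n}+1/\gamma)\xi_k$ for all $k$. For $k\le n$, this follows from the first term of Eq.~\ref{eq:ls}. Let $k>n$. If $\xi_k\ge q/2$, use $\rho_k\le\nm S$. If $b_k\ge1/2$, use the second term of Eq.~\ref{eq:ls}.

In the remaining case, Eq.~\ref{eq:alt} gives $a_1,\dots,a_n\le2b_k<1$. Hence $\nm e\le2b_k$ on $[0,T]$. Let $U^*=\Lambda_\theta F$, so that $G\Phi U^*=h^*(0)-h^*$ and $PU^*=\int_0^tp\,ds$. By Eq.~\ref{eq:mom},
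\[
G\Phi(U-U^*)(t)=(h-h^*)(0)-(h-h^*)(t)-g(t).
\]
Eqs.~\ref{eq:alloc}, \ref{eq:lip} and \ref{eq:null} now give $\nm{U-U^*}\le C(b_k+D)$ on $[0,T]$.

Let $X$ be the restriction of $S[\tilde\theta_k]\Lambda_\theta$ to $\mathcal L\times\ker G$. For $u\in\mathcal Z_\theta$ we have $S[\tilde\theta_k]u=X(G\Phi u,Pu)$, so $\rho_k\le c\nm X$. Also, $XF=\mathcal Y\tilde\theta_k-S[\tilde\theta_k](U-U^*)$. Lemma~3, Eq.~\ref{eq:ls} and $\|\tilde\theta_k\|\le\sqrt N$ yield
\[
\gamma\rho_k\le c\nm{XF}_n\le c\|\mathcal Y\tilde\theta_k\|_k+C(b_k+D)\|\tilde\theta_k\|\le C\xi_k .
\]

\emph{Step 4: the tracking error.} Insert the bound of Step 3 in Eq.~\ref{eq:E1}. Since $q_1<q<1$, we have $\sum_{j\le k}q_1^{k-j}\xi_j\le c\xi_k$, and so $E_k\le C(q^{-n}+1/\gamma)\xi_k$. Eq.~\ref{eq:main} follows because $q^{-n}=\exp(\lambda T)$ and $q^k\le q^{-1}\exp(-\lambda t)$ in frame $k$. \hfill$\square$

\medskip
For the converse, a \emph{causal controller} is any deterministic rule, with unique closed-loop solutions, that computes $u(t)$ and $\hat\theta(t)$ from the known data, $\hat\theta(0)$, and the measurements up to time $t$. It may know the entire reference in advance.

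Call such a controller \emph{quiet at $\vartheta$} if $\theta=\hat\theta(0)=\vartheta$, $e(0)=0$ and $D=0$ imply $\eta\equiv0$. Every controller that satisfies Eq.~\ref{eq:GES} for the health $\vartheta$ has this property. Let $u^\circ$ be the command in that run, let $U^\circ$ be its integral, and put $M=\sup_t\max\{\nm{u^\circ},\nm{U^\circ}\}$. By Eqs.~\ref{eq:main} and \ref{eq:ls}, the proposed controller is quiet at every $\vartheta\in\Theta$. It has $u^\circ=\Lambda_\vartheta(\tau^*,p)$ and $U^\circ=\Lambda_\vartheta F$, so $M\le c$.

\paragraph{Theorem 3.} Let $\theta,\vartheta\in\Theta$ and $\delta=\theta-\vartheta$. Apply a causal controller that is quiet at $\vartheta$ to the spacecraft with health $\theta$, starting from $e(0)=0$ and $\hat\theta(0)=\vartheta$.
\begin{enumerate}
\item[(a)] If $\rho_\theta(\delta)=0$ and $D=0$, then $\tilde\theta(t)=\delta$ for all $t\ge0$.
\item[(b)] If $M<\infty$, there are $d$ and $\nu$ with $D\le cM\rho_\theta(\delta)$ for which $\tilde\theta(t)=\delta$ for all $t\ge0$.
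\end{enumerate}

\paragraph{Proof.} In the quiet run, $G[\vartheta]u^\circ=\tau^*$ almost everywhere. After changing $u^\circ$ on a null set, both $u^\circ$ and $U^\circ$ take values in $\mathcal Z_\vartheta$. Define
\[
(g,\nu)=-S[\delta]U^\circ,\qquad d=\dot g+\omega_d\times g .
\]
Consider the motion $R=R_d$, $\omega=\omega_d$, $\Omega=\Omega(0)-\Phi U^\circ/J_{RW}$. Along it,
\[
J\omega+J_{RW}G\Omega=R_dH_0+g,\qquad G\Phi u^\circ=\tau^*-\dot g .
\]
The right side of the body equation in Eq.~\ref{eq:dyn} is therefore $\tau^*-\omega_d\times R_dH_0=J\dot\omega_d$. Thus this motion solves Eq.~\ref{eq:dyn} with health $\theta$ and command $u^\circ$.

Its attitude, its rate and its output $y=S[\vartheta]U^\circ$ are those of the quiet run. It is therefore the closed-loop solution, and $\hat\theta\equiv\vartheta$. By Lemma~2, the signals $g$, $\dot g$ and $\nu$ vanish if $\rho_\theta(\delta)=0$. If $M<\infty$, they are bounded by $M\rho_\vartheta(\delta)\le cM\rho_\theta(\delta)$. \hfill$\square$

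\medskip
The two theorems match in every direction of the parameter space. At disturbance level $D$, the estimation error of the proposed controller approaches the set $\{\rho_\theta\le C_*D\}$. A controller that is quiet on $\Theta$ with a common bound $M$ can be held forever at any error $\delta\in\theta-\Theta$ in the set $\{\rho_\theta\le D/(cM)\}$. The ratio $cMC_*$ depends on the reference and on $M$, but not on the fault or on $D$.

\paragraph{Corollary 1.} Under Assumptions 1--3, fix the reference, $H_0$, and $\theta\in\Theta$ with $W(\theta)\succ\mu I_3$. The following are equivalent.
\begin{enumerate}
\item[(i)] No group is hidden.
\item[(ii)] There is $C_1$ such that the proposed controller satisfies
\[
\nm{\eta(t)}\le C_1\left(\exp(-\lambda t)\nm{\eta(0)}+D\right),\qquad t\ge0,
\]
for all initial conditions and all health vectors in a neighborhood of $\theta$ in $\Theta$.
\item[(iii)] Some causal controller satisfies Eq.~\ref{eq:GES}, when $D=0$, for all initial conditions and all health vectors in a neighborhood of $\theta$ in $\Theta$. The constants $C_0,\lambda_0>0$ may depend on the health vector.
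\end{enumerate}

\paragraph{Proof.} Assume (i). For $\theta'\in\Theta$, the norm of $S[\delta]\Lambda_{\theta'}$ on $\mathcal L\times\ker G$ is at most $c\rho_{\theta'}(\delta)$ and is continuous in $(\theta',\delta)$. By Lemma~1 it is positive when $\theta'=\theta$ and $\nm\delta=1$. By compactness, $\rho_{\theta'}(\delta)/\nm\delta$ has a positive lower bound for $\theta'$ near $\theta$. Theorem~2 then gives (ii), which implies (iii).

Assume (iii), so that the controller is quiet at $\theta$, and suppose that a group $A$ is hidden. For small $f>0$, the vector $\theta'=\theta-f\theta_A$ lies in $\Theta$ and in the given neighborhood. Lemmas~1 and 2 give $\rho_{\theta'}(\theta'-\theta)=0$. By Theorem~3(a), the estimate for health $\theta'$ can remain at $\theta$ forever, which contradicts (iii). \hfill$\square$

\medskip
Most of the diagnosis survives even when a group is hidden.

\paragraph{Corollary 2.} Under Assumptions 1--3, the following hold for every $\theta\in\Theta$ and all initial conditions.
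\begin{enumerate}
\item[(a)] Let $\varepsilon=D=0$. Then $\hat\phi_i\to\phi_i$ at rate $\lambda$ for every wheel outside the hidden groups, including every failed wheel. Every working wheel has $\liminf\hat\phi_i\ge\mu\phi_i/N>0$.
\item[(b)] Let $\varepsilon=D=0$ and $\mathcal I=\emptyset$. Then $\tilde\theta\to0$ at rate $\lambda$, with a constant that depends on the trajectory, unless $e(0)=0$ and $\tilde\theta(0)\in\mathcal K_\theta\setminus\{0\}$. In that case no controller that is quiet at $\hat\theta(0)$ identifies $\theta$.
\item[(c)] If quietness is given up by choosing $\varepsilon\in(0,1]$, then
\[
\nm{\eta(t)}\le C\varepsilon\exp(-\lambda t)+\frac C\varepsilon\left(\exp(-\lambda t)\nm{\eta(0)}+D\right),\qquad t\ge0 .
\]
\end{enumerate}

\paragraph{Proof.} (a) By Theorem~2, the distance from $\tilde\theta$ to $\mathcal K_\theta$ decays at rate $\lambda$, so Lemma~1 gives the first claim. Every limit point of $\hat\theta$ has the form $\vartheta=\sum_Af_A\theta_A\in\Theta$. Given $A$, choose a unit vector $w$ orthogonal to the axes of all other groups. Then $\mu\le w^\top W(\vartheta)w\le f_AN$, which gives the second claim.

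(b) If $e\not\equiv0$, some $a_j$ is positive. Since $\xi_k\to0$, Eq.~\ref{eq:alt} gives $b_k\ge a_j/2$ for large $k$, and Eq.~\ref{eq:ls} gives $\|\tilde\theta_k\|\le C\xi_k/a_j$.

If $e\equiv0$, there are no tests and $G\Phi u=\tau^*=G[\hat\theta_k]u$ in frame $k$. Whenever $\hat\theta_j=\hat\theta_0$ for all $j<k$, this gives $Q_k(\hat\theta_0)=0$, so $\hat\theta_k=\hat\theta_0$. The estimate is thus constant, and Theorem~2 shows that $\tilde\theta(0)\in\mathcal K_\theta$. The last statement is Theorem~3(a).

(c) Since $a_0=\varepsilon$ and $\|\tilde\theta_k\|\le\sqrt N$, Eqs.~\ref{eq:ls} and \ref{eq:alt} give $\|\tilde\theta_k\|\le C\xi_k/\varepsilon$ for all $k$. Insert this in Eq.~\ref{eq:E1}, as in Step 4 above. \hfill$\square$

\section{Examples}

We now evaluate the condition of Corollary~1 analytically for the wheel arrays and faults in the four cases of Reference~\cite{Source}. Throughout, $\mu$ is small enough that $W\succ\mu I_3$ at the health vectors considered.

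\subsection{Cases 1 \& 2: Four RWs}

The inertia is diagonal, and the axes $\hat s_1,\dots,\hat s_4$ are the vectors $(1,1,1)$, $(-1,1,1)$, $(1,-1,1)$ and $(-1,-1,1)$ divided by $\sqrt3$. When wheel 3 fails, each remaining wheel is a group by itself. With or without tachometers, Eq.~\ref{eq:GES} is then achievable exactly when none of the coordinates of $\tau^*$ in the basis $\hat s_1,\hat s_2,\hat s_4$ vanishes identically.

The principal axes are parallel to $\hat s_1-\hat s_2$, $\hat s_2-\hat s_4$ and $\hat s_1+\hat s_4$. Hence, for $H_0=0$, slews about a single principal axis always leave one wheel hidden. One rest-to-rest slew about each of two principal axes is enough.

The seminorm also describes the approach to this failure. Take $\theta=(1,1,\phi_3,1)$, $\mathcal I=\emptyset$, $H_0=0$, and slews about the first principal axis. Every $u\in\mathcal Z_\theta$ has $u_4=-\phi_3u_3$, so $\rho_\theta(\mathbf 1_4)\le\phi_3$. By Theorem~3, an error of size $f$ in the estimate for wheel 4 can be masked by a disturbance with $D\le cM\phi_3f$. A weak wheel therefore limits the diagnosis of a healthy one.

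\subsection{Cases 3 \& 4: Six RWs}

Here $\hat s_i=\frac12(1,\sqrt3\sin\psi_i,\sqrt3\cos\psi_i)$ with $\psi_i=(i-1)\pi/3$. Any three axes are independent, so any four working wheels form a circuit. Cases 3 and 4 leave four and five working wheels, which thus form a single group. Condition (i) holds whenever $\tau^*\not\equiv0$. If a working wheel has a tachometer, it holds for every reference. The same argument applies to any array with at least four working axes, any three of which are independent.

For comparison, Reference~\cite{Source} uses the allocation $u=(G[\hat\theta])^\dagger u_d$ and the regressor $Y=G[u]$. Its update law is the projection of a term linear in $r$ plus a term linear in the vectors $\mathcal Y_j\tilde\theta$, where the $\mathcal Y_j$ are recorded integrals of $Y$. Its FE assumption requires $\sum_j\mathcal Y_j^\top\mathcal Y_j\succ0$.

\paragraph{Proposition 1.} Let $\theta\ne\vartheta$ in $\Theta$ satisfy $\sum_i(\phi_i-\vartheta_i)\vartheta_i\hat s_i\hat s_i^\top=0$. Start the controller of Reference~\cite{Source} from $e(0)=0$ and $\hat\theta(0)=\vartheta$, with $d=0$. Then, for every reference, $\hat\theta\equiv\vartheta$ and FE never holds.

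\paragraph{Proof.} While $\hat\theta=\vartheta$, the command is $u=[\vartheta]G^\top(G[\vartheta]^2G^\top)^{-1}u_d$. Hence
\[
Y\tilde\theta=\Big(\sum_i(\phi_i-\vartheta_i)\vartheta_i\hat s_i\hat s_i^\top\Big)(G[\vartheta]^2G^\top)^{-1}u_d=0 .
\]
The delivered torque equals $u_d$, so $e$ stays at zero and both update terms vanish. The nonzero vector $\tilde\theta$ lies in the kernel of every $\mathcal Y_j$. \hfill$\square$

\medskip
Such pairs exist near any interior point of $\Theta$ whenever the matrices $\hat s_i\hat s_i^\top$ are linearly dependent, which is always true for $N\ge7$. It is also true for the array above. The entries of $\hat s_i\hat s_i^\top$ are trigonometric polynomials of degree at most two in $\psi_i$, so $\sum_i(-1)^i\hat s_i\hat s_i^\top=0$.

For example, start from $e(0)=0$ with every initial estimate equal to $1/2$. The earlier controller then never detects the three failures in $\theta=(1,0,1,0,1,0)$, whatever the reference. By Corollary~2(a), the proposed controller detects them under every reference allowed by Assumption~2, including an inertial hold.

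\subsection{Discussion}

Condition (i) can be checked before flight for each fault of interest, since it involves only the working axes, the tachometers and $\tau^*$. Without disturbances, it is implied by FE along any motion with $e\equiv0$, because the commands of such a motion lie in $\mathcal Z_\theta$ and so $\mathcal K_\theta\subseteq\ker\mathcal Y_j$. Proposition~1 shows that it does not imply FE for the earlier controller.

The analysis assumes constant health, exact attitude and rate measurements, and no saturation. The thresholds $\kappa_0$ and $\varsigma_0$ have not been optimized, and no numerical simulations are reported. The constant $C_*$ grows when the informative part of the reference is weak or late. Unlike the pseudo-inverse, Eq.~\ref{eq:u} keeps sending commands to wheels that are estimated to have failed.

\section{Conclusion}

Under Assumptions 1--3, with the authority bound holding strictly, global exponential stability of the joint tracking and health estimation error is achievable near a health vector exactly when no group of working wheels is hidden. One design achieves it at any prescribed rate, with no assumption on the closed-loop data. Without disturbances, it tracks exponentially and detects every failed wheel even when the condition fails. With disturbances, its residual estimation error is within a fault-independent factor of the best possible for quiet controllers with bounded commands and impulses. Extending the characterization to saturated wheels, uncertain inertia and time-varying health remains open.

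\end{document}
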